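# Unlabeled Data Closes Every Robust Sample Complexity Gap, up to a Constant Factor in the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmon et al. [9] showed that unlabeled data closes the sample complexity gap between standard and adversarially robust classification in a Gaussian model, and asked whether it does so universally. We answer this question for arbitrary families of distributions and arbitrary perturbation sets. Suppose that in a $k$-class problem $n$ labels suffice for standard error $\varepsilon$ and $m$ labels suffice for robust error $\varepsilon$. We prove that $n$ labels and $O(m\log(k/\varepsilon))$ unlabeled examples then suffice for robust error $5\varepsilon$, and that the logarithm is necessary. For two classes we also find the optimal constant and the cost of approaching it. Given Bayes-optimal pseudo-labels, robust error $(2+\gamma)\varepsilon$ takes $\Theta\big(m(\gamma^{-2}+\gamma^{-1}\log\frac1\varepsilon)\big)$ unlabeled examples in the worst case, and no amount of unlabeled data guarantees a factor below 2. Finally, if learning parity with noise is hard, no such guarantee holds in polynomial time, even when both supervised problems are computationally easy.

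## 1 Introduction

Learning a classifier that withstands adversarial perturbations can take far more data than learning an accurate one. Schmidt et al. [19] proved this for a mixture of two Gaussians. Carmon et al. [9], concurrently with [20, 23], showed that in this mixture the additional data need not be labeled. Their experiments suggested a general principle, and their paper closes by asking whether unlabeled data is a "universal cure" for such gaps.

Later work has treated other specific models [22] and the distribution-free PAC model [1, 2, 3]. Neither setting covers the question. The gap of [19] concerns a restricted family of distributions, whereas for VC classes the worst-case robust and standard sample complexities are now known to agree up to constants [16]. Restricted families also pose a difficulty of their own. A robust learner for the family has no guarantee outside it, and replacing true labels by pseudo-labels generally leaves the family. The few labels that the pseudo-labeler gets wrong may be exactly the ones that the robust learner relies on.

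We answer the question with no structural assumption on the problem. We give a reduction that takes two black boxes: a standard learner that uses $n$ labels, and a supervised robust learner that uses $m$ labels. It returns a robust learner that uses $n$ labels, however large $m$ is. Its error is within a constant factor of the errors of the two black boxes, and its unlabeled sample size is $m$ times a logarithm. Thus, in every classification problem and up to a constant factor in the error, the number of labels needed for robustness is set by standard accuracy.

We then show that the reduction is optimal. In the Gaussian model, a constant number of unlabeled examples replaces each label [9]. In general, $\Theta(\log(k/\varepsilon))$ are needed. For binary classification, our upper and lower bounds agree on the approximation factor, which is 2. They also agree, up to universal constants, on the number of unlabeled examples needed to come within any given distance of that factor. By comparison, robust self-training can lose a factor of 3 even with infinite unlabeled data.

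These guarantees are statistical, and the reduction takes exponential time. We prove that under a standard cryptographic assumption no general reduction runs in polynomial time.

Section 2 gives the setup and Section 3 states the results. Section 4 describes the algorithm. We discuss related work in Section 5 and conclude in Section 6. Appendix A contains all proofs.

## 2 Setup

**Semisupervised classification task.** Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$ and $k\ge2$. A learning rule receives $n$ independent examples from $P$ and $\tilde n$ independent examples from its marginal on $\mathcal X$, and returns a classifier $h:\mathcal X\to\mathcal Y$. The rule is *supervised* if $\tilde n=0$. A *problem* consists of a family $\mathcal P$ of distributions and known perturbation sets $\mathcal U(x)\subseteq\mathcal X$ with $x\in\mathcal U(x)$. We assume that the events we consider are measurable, which is automatic for countable $\mathcal X$. Logarithms are natural.

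**Error metrics.** The robust loss is $\ell(h,x,y)=\mathbf 1\{h(z)\ne y\text{ for some }z\in\mathcal U(x)\}$. We write
$$\mathsf{err}_{\rm standard}(h)=\mathbb P(h(x)\ne y),\qquad \mathsf{err}_{\rm robust}(h)=\mathbb E\,\ell(h,x,y),$$
and let $\mathsf{err}^\star=\min_h\mathsf{err}_{\rm standard}(h)$ be the Bayes error. As in [9], we bound errors in expectation over training. Rules may be randomized, but the classifier they return is deterministic and known to the adversary.

**The two base learners.** Throughout, $\mathsf A$ is a rule that uses $n$ labels, and possibly unlabeled data of its own. We denote its output by $f$. The rule $\mathsf B$ is supervised and uses $m$ labels. We describe their performance on $P$ by numbers $\Delta$ and $r$ such that
$$\mathbb E\,\mathsf{err}_{\rm standard}(f)\le\mathsf{err}^\star+\Delta,\qquad \mathbb E_{S\sim P^m}\,\mathsf{err}_{\rm robust}(\mathsf B(S))\le r.\tag{1}$$
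A sample complexity gap is the case $m\gg n$. We assume nothing about the behavior of $\mathsf B$ on incorrectly labeled data.

## 3 Theoretical results

### 3.1 Semisupervised learning in an arbitrary problem

Let $\kappa=2$ if $k=2$, and $\kappa=5/2$ if $k\ge3$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $\varepsilon\in(0,\frac12]$ and $\gamma\in(0,1]$. In addition to the data used by $\mathsf A$, Meta-Algorithm 1 uses no labels and at most*
$$C\,m\left(\frac{\log k}{\gamma^2}+\frac{\log(1/\varepsilon)}{\gamma}\right)$$
*unlabeled examples. For every $P$ that satisfies (1) with $r+\Delta\le\varepsilon$, its output $\hat g$ satisfies*
$$\mathbb E\,\mathsf{err}_{\rm robust}(\hat g)\le\kappa r+2\Delta+\gamma\varepsilon.$$

The bound has no dependence on the dimension or on the geometry of $\mathcal U$. The algorithm needs no description of $\mathcal P$, and the same $n$ labels serve every threat model.

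We prove Theorem 1 in Appendices A.1–A.3. The starting point, due to Hopkins et al. [17], is to run $\mathsf B$ on all labelings of $m$ unlabeled points. The true labeling yields a good candidate, but we have no labels with which to recognize it. We instead combine the candidates by a randomized vote. We construct a score, computable without labels, that bounds the loss of the vote minus $\kappa$ times the loss of a candidate, up to the excess error of $f$. Multiplicative weights then makes the score of the good candidate small.

The cost of this procedure is governed by the description length of the true labeling. Describing it relative to the pseudo-labels takes about $m\varepsilon\log(k/\varepsilon)$ nats. To reach the optimal rate we work in stages, using each stage's vote to learn where the pseudo-labels are in doubt. Wrong pseudo-labels in that region are cheap to describe. Those outside it are expensive, but the vote beats the factor $\kappa$ there, and this surplus pays for their description in the next stage.

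Theorem 1 yields a two-sided statement for each individual problem. Say that $(n,\tilde n)$ *suffices* for a given error if some rule with these sample sizes attains that error in expectation on every $P\in\mathcal P$.

**Corollary 2.** *There is a universal constant $C'$ such that the following holds for every problem and every $\varepsilon\in(0,\frac14]$. If $(n,\tilde n)$ suffices for robust error $\varepsilon$, then*

1. *$(n,\tilde n)$ suffices for standard error $\varepsilon$, and*
2. *$(n+\tilde n,0)$ suffices for robust error $\varepsilon$.*

*Conversely, if 1 and 2 hold, then $n$ labels and $C'(n+\tilde n)\log(k/\varepsilon)$ unlabeled examples suffice for robust error $5\varepsilon$.*

Up to these factors, robust learning can therefore fail for only two reasons: there are too few labels for standard accuracy, or there are too few inputs even if all were labeled.

For example, consider the Gaussian model of [9] with a fixed radius. There $O(n_0)$ labels give standard error $10^{-3}$, and $O(\sqrt{n_0d})$ labels give robust error $10^{-3}$. From these two supervised facts alone, Corollary 2 recovers the semisupervised sample sizes of [9, Theorem 2] up to constants, with error $5\cdot10^{-3}$.

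### 3.2 Lower bounds

Our lower bounds hold even when standard learning is trivial. Call a problem *$(m,\varepsilon)$-easy* if:

- $\mathcal X=\mathbb R$, $\mathcal U(x)=[x-1,x+1]$, and $\mathcal P$ is finite;
- one fixed classifier attains the Bayes error on every $P\in\mathcal P$;
- $(m,0)$ suffices for robust error $\varepsilon$.

Such a problem satisfies (1) with $n=0$, $\Delta=0$ and $r=\varepsilon$.

**Theorem 3.** *Let $k\ge2$ and let $\varepsilon,\gamma>0$ satisfy $(2+\gamma)\varepsilon\le\frac14$. For all sufficiently large $m$ there is an $(m,\varepsilon)$-easy problem in which every rule with*
$$n\le\frac m2\qquad\text{and}\qquad\tilde n\le\frac m{200}\left(\frac1{\gamma^2}+\frac{\log(k/\varepsilon)}{\gamma}\right)$$
*has expected robust error greater than $(2+\gamma)\varepsilon$ on some $P\in\mathcal P$.*

For $k=2$ and $\gamma\le1$, this matches Theorem 1 in $m$, $\gamma$ and $\varepsilon$ simultaneously. Theorem 3 also allows $\gamma>1$. Hence the factor $\log(k/\varepsilon)$ in Corollary 2 is necessary for every $k$, and remains necessary if 5 is replaced by any larger constant.

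**Theorem 4.** *Let $k\ge2$, $\varepsilon\in(0,\frac14]$ and $\gamma\in(0,1]$. For all sufficiently large $m$ there is an $(m,\varepsilon)$-easy problem in which every rule with $n\le m/2$, and any $\tilde n$, has expected robust error greater than $(2-\gamma)\varepsilon$ on some $P\in\mathcal P$.*

**Comparison with robust self-training.** Minimizing the robust error on pseudo-labeled data does not attain the factor 2. Take $\mathcal U(x)=[x-1,x+1]$. Let $x=-1$ have mass $\frac12-\delta$ and label 1. Let $x=1$ have the remaining mass, with label 2 with probability $\frac12+\delta$ and label 1 otherwise. Given Bayes-optimal pseudo-labels and infinite unlabeled data, the minimizer predicts 2 on $[0,2]$. As $\delta\to0$ its robust error tends to $\frac34$, while that of the constant classifier 1 tends to $\frac14$.

### 3.3 Semisupervised learning with soft pseudo-labels

The factor 2 arises because the Bayes classifier does not reveal how noisy each label is. It disappears if $\mathsf A$ estimates the class probabilities. The following is a direct application of the method of [17]. It holds for any bounded loss, and so also covers non-adversarial notions of robustness.

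**Proposition 1.** *Let $\ell(h,x,y)$ be any loss with values in $[0,1]$, and let $\mathsf B$ have expected loss at most $r$. Suppose that $\mathsf A$ outputs $\hat p(\cdot\mid x)$ with $\mathbb E\,\mathrm{TV}(\hat p(\cdot\mid x),P(\cdot\mid x))\le\alpha$. For every $\delta\in(0,1]$, an additional $O(m\log k/\delta^2)$ unlabeled examples suffice for expected loss $r+2\alpha+\delta$.*

With hard pseudo-labels, this simpler argument gives error $3r+2\Delta+\gamma\varepsilon$, using an overhead that is polynomial in $1/\varepsilon$.

### 3.4 A computational barrier

Fix $\alpha\in(0,\frac12)$. The *learning parity with noise* (LPN) assumption says that no randomized polynomial-time algorithm recovers a uniform secret $t\in\mathbb F_2^{d}$ with non-negligible probability from independent samples $(a,\langle a,t\rangle\oplus e)$, where $a$ is uniform and $e\sim\mathrm{Bernoulli}(\alpha)$.

**Theorem 5.** *For every even $d$ there is a binary problem on $\mathbb R^{d+1}$, with $\ell_\infty$ perturbations of radius 1, that has the following properties.*

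1. *A fixed linear classifier has standard error $\alpha$.*
2. *A polynomial-time supervised rule has expected robust error at most $2^{-d}$ with $2d$ labels.*
3. *Under the LPN assumption, every polynomial-time rule that uses at most $d/2$ labels and outputs a circuit has expected robust error at least $\frac12-d^{-\omega(1)}$ on some $P\in\mathcal P$, for any polynomial number of unlabeled examples.*

For small $\alpha$, Corollary 2 gives robust error $5\alpha$ in this problem with no labels and $O(d\log\frac1\alpha)$ unlabeled examples. Labels can thus be computationally necessary for robustness even when they are statistically unnecessary.

## 4 Semisupervised learning with a black-box robust learner

Fix the pseudo-labeler $f$. The algorithm associates three objects with each finitely supported distribution $w$ over classifiers: a random classifier $\mathrm{Vote}(w)$, a *disputed region* $D_w\subseteq\mathcal X$, and a *score* $R_w(h,x)\in[-1,1]$. We define them in Section 4.1.

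---

**Meta-Algorithm 1** Robust relabeling

**Input:** rules $\mathsf A$ and $\mathsf B$, and numbers $\varepsilon,\gamma$.

**Parameters:** $J=\lceil\log_2(34/\gamma)\rceil$ and $M=\lceil252\gamma^{-1}\log k+24\log(k/\varepsilon)\rceil$.

1. Run $\mathsf A$ to obtain $f$. Set $D_0=\emptyset$.
2. For $s=1,\dots,J$:
   - Draw fresh unlabeled points $x_1,\dots,x_m$ and a fresh random seed for $\mathsf B$. For each $v\in\mathcal Y^m$, let $h_v=\mathsf B((x_1,v_1),\dots,(x_m,v_m))$.
   - Set $w_1(v)=\prod_i\pi_i(v_i)$. If $x_i\in D_{s-1}$, then $\pi_i$ is uniform on $\mathcal Y$. Otherwise, $\pi_i$ gives mass $1-\varepsilon$ to $f(x_i)$ and $\varepsilon/(k-1)$ to each other label.
   - For $t=1,\dots,N_s:=2^smM$, draw a fresh unlabeled point $\tilde x_t$ and set
   $$w_{t+1}(v)\propto w_t(v)\big(1+2^{-s}R_{w_t}(h_v,\tilde x_t)\big).$$
   - Choose $t$ uniformly from $\{1,\dots,N_s\}$. Set $w^{(s)}=w_t$ and $D_s=D_{w^{(s)}}$.
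3. Choose $s\in\{1,\dots,J\}$ with probability proportional to $4^s$, and output $\hat g\sim\mathrm{Vote}(w^{(s)})$.

---

Here we identify a distribution over labelings $v$ with the distribution it induces over the classifiers $h_v$.

### 4.1 Instantiating the vote and the score

**The vote.** For $t\in[0,1]$, let $\varphi(t)$ be the following quantity, clipped to $[0,1]$:
$$2t-\tfrac12\quad\text{if }k=2,\qquad\qquad \tfrac43t-\tfrac16\quad\text{if }k\ge3.$$
Then $\varphi(1-t)=1-\varphi(t)$. On $(0,\frac12]$ the function $\varphi(t)/t$ is continuous and nondecreasing, vanishes near 0, and equals 1 at $\frac12$. It is therefore the distribution function of a random variable $\tau\in(0,\frac12]$.

To draw $g\sim\mathrm{Vote}(w)$, draw $\tau$ and $h_0\sim w$ independently. If some label $y$ has $w\{h:h(z)=y\}>1-\tau$, then this label is unique and we set $g(z)=y$. Otherwise we set $g(z)=h_0(z)$. The same $\tau$ and $h_0$ are used for all $z$.

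**The disputed region.** For $x\in\mathcal X$, define
$$u=\mathbb E_{h\sim w}\,\ell(h,x,f(x)),\qquad\psi=\varphi(u).$$
Thus $u$ is the weight of the classifiers that do not robustly predict the pseudo-label. We let
$$D_w=\{x:\psi>\tfrac16\},\qquad\sigma=\tfrac13\mathbf 1\{x\notin D_w\}.$$

**The score.** If $\ell(h,x,f(x))=0$, we set $R_w(h,x)=\psi$. Otherwise we set
$$R_w(h,x)=\frac\sigma2+\begin{cases}c-\frac12&\text{if $k=2$ and $h$ is constant on }\mathcal U(x),\\[2pt] -1&\text{if $k=2$ and $h$ is not constant on }\mathcal U(x),\\[2pt] \frac\psi2-\frac34&\text{if }k\ge3,\end{cases}$$
where $c=w\{h':h'\text{ is not constant on }\mathcal U(x)\}$. None of these quantities involves the true label of $x$.

## 5 Related work

**Semisupervised robustness in specific models.** The Gaussian results of [9, 20, 23] use the structure of that model, as do later minimax analyses for their models [22]. This structure gives more than a general reduction can. The estimator of [9] is efficient and needs only a weakly accurate pseudo-labeler. Weak accuracy cannot suffice in general, because robust error is at least standard error.

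**Distribution-free robust learning.** VC classes are robustly learnable [18], at the standard worst-case rates [16]. Ashtiani et al. [1, 2] study semisupervised versions of this model. The closest work to ours is that of Attias, Hanneke and Mansour [3], who characterize the labeled sample complexity in the realizable case. In the agnostic case they attain three times the best robust error in the class with few labels, and rule out factors below $3/2$. Their reduction feeds pseudo-labels to a distribution-free *agnostic* robust learner. Blum et al. [5] likewise assume a noise-tolerant learner. Theorem 1 needs no such tolerance. Our benchmark is the error of an arbitrary supervised rule, so our constants concern a different problem from those of [3].

**Running a learner on all labelings.** Hopkins et al. [17] introduced this black-box device to reduce agnostic learning to realizable learning, including for robust losses and restricted marginals. It also appears in [2]. In [17] a labeled sample of size proportional to $m$ selects among the candidates, so the gap we study remains open there. Our additions are the label-free score, the staged priors that give the optimal sample size, and the matching lower bounds.

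**Tools from online learning and information theory.** The weight update and its second-order analysis are those of the Prod algorithm [10]. Arranging for the weighted average of the scores to be nonpositive follows the approachability argument of Blackwell [4]. An improvement from 3 to 2 through improper learning also occurs in density estimation [6]. Our lower bounds combine random channel coding with soft covering [11, 15, 21], in the manner of wiretap codes. We include proofs of the statements we need.

**Computational barriers.** Bubeck et al. [7, 8] and Degwekar et al. [12] give problems in which *supervised* robust learning is computationally hard. The latter use LPN, among other assumptions. In Theorem 5 supervised robust learning is easy, and the hardness comes from removing labels. Dughmi and Pour [13] show a related tension between label efficiency and oracle efficiency in non-robust learning.

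## 6 Conclusion

Up to a constant factor in the error, robustness never requires more labels than accuracy does. The remaining labels can be replaced by unlabeled examples at a worst-case rate of $\Theta(\log(k/\varepsilon))$ to one. For two classes, the best constant is 2 and we have determined the cost of approaching it. For three or more classes, our bounds leave the best constant between 2 and $5/2$. It also remains to understand which robust learners admit an efficient reduction. Theorem 5 indicates that polynomial running time alone is not enough.

# Supplementary Material

## A Theoretical results

### A.1 Robust loss of the vote

**Lemma 1.** *Fix $w$, $x$ and $y$, and let $a=w\{h:\ell(h,x,y)=0\}$. Then $\mathbb E_{g\sim\mathrm{Vote}(w)}\,\ell(g,x,y)\le1-\varphi(a)$.*

*Proof.* At every $z\in\mathcal U(x)$, the label $y$ has weight at least $a$, and every other label has weight at most $1-a$. The cases $a\in\{0,1\}$ are immediate.

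Let $0<a\le\frac12$. If $\tau\le a$, then no label other than $y$ exceeds $1-\tau$ anywhere on $\mathcal U(x)$. If also $\ell(h_0,x,y)=0$, then $g=y$ on $\mathcal U(x)$. These two events occur together with probability $(\varphi(a)/a)\cdot a=\varphi(a)$.

Let $\frac12<a<1$. No label other than $y$ exceeds $1-\tau\ge\frac12$. Hence $g$ can fail only if $\tau\le1-a$ and $\ell(h_0,x,y)=1$. This has probability $\varphi(1-a)=1-\varphi(a)$. ∎

### A.2 Properties of the score

**Lemma 2.** *Fix $f$, $w$ and $x$. Write $R(h)=R_w(h,x)$ and $\zeta(h)=\ell(h,x,f(x))$.*

*(a) For every $h$, we have $|R(h)|\le1$ and $\max\{R(h)^2,\psi\}\le R(h)+2\zeta(h)$.*

*(b) $\mathbb E_{h\sim w}R(h)\le0$.*

*(c) Let $p$ be any distribution on $\mathcal Y$, and put $\Delta_p=\max_yp(y)-p(f(x))$. For every $h$,*
$$\mathbb E_{y\sim p}\Big[\mathbb E_{g\sim\mathrm{Vote}(w)}\ell(g,x,y)+\sigma\mathbf 1\{y\ne f(x)\}-\kappa\,\ell(h,x,y)\Big]\le R(h)+2\Delta_p.$$

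*Proof.* **Part (a).** The bound $|R|\le1$ follows from the definition. If $\zeta=0$, then $R=\psi\in[0,1]$. If $\zeta=1$, then $R+2\zeta\ge1$. The claim follows in both cases.

**Part (b), $k=2$.** Let $b=u-c$ be the weight of the classifiers that robustly predict the label other than $f(x)$. Then
$$\mathbb E_wR=(1-u)\psi+b\big(c-\tfrac12\big)-c+\frac{\sigma u}2=\Big[(1-u)\varphi(u)-\frac u2\Big]+c\big(b-\tfrac12\big)+\frac{\sigma u}2.$$
If $u\le\frac14$, then $\varphi(u)=0$ and $b<\frac12$, so this is nonpositive. Otherwise $\varphi(u)\le2u-\frac12$, and the bracket is at most $-2(u-\frac12)^2$. There are then two cases.

- If $\sigma=0$, the claim follows from $c(b-\frac12)\le\frac14(c+b-\frac12)^2=\frac14(u-\frac12)^2$.
- If $\sigma=\frac13$, then $\varphi(u)\le\frac16$, so $b\le u\le\frac13$. The three terms are at most $-\frac1{18}$, $0$ and $\frac1{18}$.

**Part (b), $k\ge3$.** Here
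$$\mathbb E_wR=\Big[\big(1-\tfrac u2\big)\varphi(u)-\frac{3u}4\Big]+\frac{\sigma u}2.$$
If $u\le\frac18$, then $\varphi(u)=0$ and this is nonpositive. Otherwise $\varphi(u)\le\frac43u-\frac16$, and the bracket is at most $-\frac23(u-\frac12)^2$. This settles the case $\sigma=0$. If $\sigma=\frac13$, then $u\le\frac14$, and the two terms are at most $-\frac1{24}$ and $\frac1{24}$.

**Part (c), $k=2$.** Let $\eta=1-p(f(x))$, so that $\Delta_p=(2\eta-1)_+$. By Lemma 1, the first two terms on the left have expectation at most
$$F(\eta)=(1-\eta)\psi+\eta(1-\varphi(b))+\sigma\eta.$$
The function $F$ is affine, with slope in $[-1,\frac43]$ and $F(0)=\psi$. Since $\psi-\varphi(b)\le2(u-b)=2c$, we also have $F(\frac12)\le\frac12+c+\frac\sigma2$.

- If $h$ robustly predicts $f(x)$, the left side is at most $F(\eta)-2\eta\le\psi=R(h)$.
- If $h$ robustly predicts the other label, the left side is at most $F(\eta)-2(1-\eta)$. This function has slope in $[1,4]$ and is at most $R(h)$ at $\eta=\frac12$. It is therefore at most $R(h)+4(\eta-\frac12)_+=R(h)+2\Delta_p$.
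- If $h$ is not constant on $\mathcal U(x)$, the left side is at most $-1+\sigma\eta=R(h)+\sigma(\eta-\frac12)\le R(h)+2\Delta_p$.

**Part (c), $k\ge3$.** Let $q=p(f(x))$ and $q'=\max_{y\ne f(x)}p(y)$. By Lemma 1, the first two terms have expectation at most $q\psi+(1+\sigma)(1-q)$. If $\zeta(h)=0$, we subtract $\frac52(1-q)$ and are left with at most $\psi=R(h)$.

If $\zeta(h)=1$, then $h$ is robustly correct for at most one label, which is not $f(x)$. Its expected loss is thus at least $1-q'$. Put $t=1-\psi+\sigma\in[0,\frac43]$. The left side is at most
$$\sigma-\tfrac32-tq+\tfrac52q'=\sigma-\tfrac32+\Big(\frac54-\frac t2\Big)(q+q')+\Big(\frac54+\frac t2\Big)(q'-q).$$
Using $q+q'\le1$, $q'-q\le\Delta_p$ and $\frac54+\frac t2\le2$, we bound this by $\sigma-\frac14-\frac t2+2\Delta_p=R(h)+2\Delta_p$. ∎

### A.3 Performance of the semisupervised learner

For the analysis, attach to every unlabeled example its hidden true label. In stage $s$, let $v^\star$ be the vector of hidden labels of $x_1,\dots,x_m$, and let $h_s^\star=h_{v^\star}$. This classifier is the output of $\mathsf B$ on a sample from $P^m$, so its expected robust error is at most $r$.

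Let $(x,y)\sim P$ be independent of everything else. Since $x\in\mathcal U(x)$, we have $\mathsf{err}^\star\le r$. Therefore
$$\mathbb P(f(x)\ne y)\le r+\Delta\le\varepsilon,\qquad\mathbb E\,\ell(h_s^\star,x,f(x))\le r+\mathbb P(f(x)\ne y)\le2\varepsilon.\tag{2}$$
With expectations over all randomness and $g_s\sim\mathrm{Vote}(w^{(s)})$, define
$$e_s=\mathbb E\,\ell(g_s,x,y),\qquad\rho_s=\mathbb E\,R_{w^{(s)}}(h_s^\star,x),$$
$$p_s=\mathbb P(x\in D_s),\qquad\beta_s=\mathbb P(x\notin D_s,\ y\ne f(x)).$$
We have $p_0=0$, and $\beta_s\le\varepsilon$ for all $s\ge0$.

**Lemma 3.** *For $s=1,\dots,J$,*
$$e_s+\beta_s/3\le\kappa r+2\Delta+\rho_s,\tag{3}$$
$$p_s\le6(\rho_s+4\varepsilon),\tag{4}$$
$$\rho_s\le\frac2M\Big(p_{s-1}\log k+\beta_{s-1}\log\frac k\varepsilon+2\varepsilon\Big)+8\cdot2^{-s}\varepsilon.\tag{5}$$

*Proof.* Apply Lemma 2(c) with $w=w^{(s)}$, $h=h_s^\star$ and $p=P(\cdot\mid x)$. The expectation of $\Delta_p$ is the expected excess standard error of $f$, which is at most $\Delta$. Taking expectations gives (3).

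By Lemma 2(a), $\mathbf 1\{x\in D_s\}\le6\psi\le6(R+2\zeta)$, where $R$ and $\zeta$ are evaluated at $h_s^\star$. Taking expectations and using (2) gives (4).

For (5), write $\lambda=2^{-s}$, $N=N_s$, $R_t=R_{w_t}(h_s^\star,\tilde x_t)$ and $\zeta_t=\ell(h_s^\star,\tilde x_t,f(\tilde x_t))$. By Lemma 2(a) and (b), the normalizing constant of each update lies in $(0,1]$. Hence
$$1\ge w_{N+1}(v^\star)\ge w_1(v^\star)\prod_{t=1}^N(1+\lambda R_t).$$
We take logarithms and use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, together with $R_t^2\le R_t+2\zeta_t$. This gives
$$(1-\lambda)\frac1N\sum_tR_t\le\frac{\log(1/w_1(v^\star))}{\lambda N}+\frac{2\lambda}N\sum_t\zeta_t.\tag{6}$$
The point $\tilde x_t$ is independent of $(f,w_t,h_s^\star)$, and $w^{(s)}$ is a uniformly chosen iterate. So the average of the $R_t$ has expectation $\rho_s$. By (2), the average of the $\zeta_t$ has expectation at most $2\varepsilon$.

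Each pair $(x_i,v_i^\star)$ has law $P$ and is independent of $(f,D_{s-1})$. Its contribution to $\log(1/w_1(v^\star))$ is:

- $\log k$, if $x_i\in D_{s-1}$;
- at most $\log(k/\varepsilon)$, if $x_i\notin D_{s-1}$ and $v_i^\star\ne f(x_i)$;
- $-\log(1-\varepsilon)\le2\varepsilon$, otherwise.

Therefore
$$\mathbb E\log\frac1{w_1(v^\star)}\le m\Big(p_{s-1}\log k+\beta_{s-1}\log\frac k\varepsilon+2\varepsilon\Big).$$
Taking expectations in (6), and using $\lambda N=mM$ and $1-\lambda\ge\frac12$, gives (5). ∎

*Proof of Theorem 1.* We first show by induction that $p_s\le60\varepsilon$ for all $s$. This holds for $s=0$. Suppose it holds for $s-1$. Since $2\le3\log k$, we have $p_{s-1}\log k+2\varepsilon\le63\varepsilon\log k$. By (5) and the choice of $M$,
$$\rho_s\le\frac{\gamma\varepsilon}2+\frac{\beta_{s-1}}{12}+8\cdot2^{-s}\varepsilon.\tag{7}$$
The right side is at most $6\varepsilon$, so (4) gives $p_s\le60\varepsilon$. This completes the induction and establishes (7) for every $s$.

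Combining (3) and (7),
$$e_s-\kappa r-2\Delta-\frac{\gamma\varepsilon}2\le\frac{\beta_{s-1}}{12}-\frac{\beta_s}3+8\cdot2^{-s}\varepsilon.$$
Multiply by $4^s$ and sum over $s$. The terms involving $\beta$ telescope, and the right side sums to at most
$$\frac13\sum_{s=1}^J\big(4^{s-1}\beta_{s-1}-4^s\beta_s\big)+16\cdot2^J\varepsilon\le\frac{\beta_0}3+16\cdot2^J\varepsilon\le17\cdot2^J\varepsilon.$$
Dividing by $\sum_s4^s\ge4^J$ yields
$$\mathbb E\,\mathsf{err}_{\rm robust}(\hat g)\le\kappa r+2\Delta+\frac{\gamma\varepsilon}2+17\cdot2^{-J}\varepsilon\le\kappa r+2\Delta+\gamma\varepsilon.$$
The algorithm draws $\sum_s(m+N_s)\le mJ+2^{J+1}mM$ unlabeled examples. Since $2^J<68/\gamma$, this is of the stated order. ∎

*Proof of Corollary 2.* Statement 1 holds because standard error is at most robust error. Statement 2 holds because a rule can discard labels. For the converse, the rules in 1 and 2 satisfy (1) with $r=\Delta=\varepsilon$ and $m=n+\tilde n$. Apply Theorem 1 with $2\varepsilon$ in place of $\varepsilon$ and with $\gamma=\frac14$. The resulting error is at most $\frac52\varepsilon+2\varepsilon+\frac12\varepsilon=5\varepsilon$. ∎

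### A.4 Lower bounds

We first reduce the lower bounds to a calculation about a single example. Let $V=\{-1,1,4\}$. Let $\omega$ be a random state with finitely many values, and let $Q_\omega$ be a distribution on $V\times\mathcal Y$ for each state. Write $\bar Q=\mathbb E\,Q_\omega$. For $(v,y)\sim Q_\omega$, define the mutual informations
$$I_{\rm lab}=I(\omega;v,y),\qquad I_{\rm unl}=I(\omega;v).$$
Let $\mathrm{opt}(Q)$ be the least robust error of any classifier under $Q$, with $\mathcal U(x)=[x-1,x+1]$.

**Lemma 4.** *Suppose that one classifier is Bayes-optimal for all $Q_\omega$, that $I_{\rm lab}>0$, and that $c_0\ge0$ satisfies $c_0I_{\rm unl}\le I_{\rm lab}/4$. Let $\vartheta\in(0,1)$. For all sufficiently large $m$, there is an $(m,\mathbb E\,\mathrm{opt}(Q_\omega)+\vartheta)$-easy problem in which every rule with $n\le m/2$ and $\tilde n\le c_0m$ has expected robust error greater than $\mathrm{opt}(\bar Q)-\vartheta$ on some member. If all $Q_\omega$ have the same marginal on $V$, this holds for every $\tilde n$.*

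*Proof.* Write $I=I_{\rm lab}$, $G=m^3$ and $T=\lceil e^{7mI/8}\rceil$. Draw a codebook $(\omega^\theta_j)$, for $\theta\le T$ and $j\le G$, of independent copies of $\omega$. To sample from $P_\theta$, draw a *site* $j$ uniformly from $\{1,\dots,G\}$, draw $(v,y)\sim Q_{\omega_j^\theta}$, and output $(10j+v,y)$. Define $\bar P$ in the same way, with $\bar Q$ at every site.

All $P_\theta$ share a Bayes classifier. Perturbation sets at different sites are disjoint, so
$$\mathrm{opt}(P_\theta)=\frac1G\sum_j\mathrm{opt}(Q_{\omega_j^\theta}),\qquad\mathrm{opt}(\bar P)=\mathrm{opt}(\bar Q).$$
Let the true index $\theta$ be uniform. In a sample of size $O(m)$, the sites are independent of the codebook and of $\theta$, and they are distinct with probability $1-O(1/m)$.

*Supervised learning succeeds.* Condition on $m$ distinct sites $j_1,\dots,j_m$, and let
$$\Lambda_{\theta'}=\prod_{i=1}^m\frac{Q_{\omega^{\theta'}_{j_i}}(v_i,y_i)}{\bar Q(v_i,y_i)}.$$
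For the true index, $\log\Lambda_\theta$ is a sum of $m$ independent bounded terms with mean $I$. So $\Lambda_\theta>e^{15mI/16}$ with probability $1-o(1)$. Every other codeword is independent of the sample, so its likelihood ratio has mean 1. By Markov's inequality, the probability that any of these ratios exceeds $e^{15mI/16}$ is at most $Te^{-15mI/16}=o(1)$. Maximum likelihood therefore finds $\theta$ with probability $1-o(1)$.

Let $\mathsf B$ output an optimal robust classifier for the maximum likelihood index. Call $\theta$ *bad* if the expected robust error of $\mathsf B$ on $P_\theta$ exceeds $\mathbb E\,\mathrm{opt}(Q_\omega)+\vartheta$. That error is at most $\mathrm{opt}(P_\theta)$ plus the probability of a decoding error given the codebook and $\theta$. In probability, the first term tends to $\mathbb E\,\mathrm{opt}(Q_\omega)$ and the second tends to 0. Hence the expected fraction of bad indices is $o(1)$.

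*Semisupervised learning fails.* We may take $n=\lfloor m/2\rfloor$ and $\tilde n=\lfloor c_0m\rfloor$. Consider the training data together with one labeled test example. For a fixed codebook, let $\mathbf P$ be their joint law, averaged over $\theta$. Let $\bar{\mathbf P}$ be their law when all examples come from $\bar P$. We claim that
$$\mathbb E_{\rm codebook}\,\mathrm{TV}(\mathbf P,\bar{\mathbf P})=o(1).\tag{8}$$

The sites have the same law in both cases, so it suffices to prove this conditionally on distinct sites. Let $o$ denote the remaining observations, and let $\Lambda_\theta(o)$ be their likelihood ratio between $P_\theta$ and $\bar P$. An unlabeled example now contributes a ratio of marginals. The conditional total variation distance is
$$\frac12\,\mathbb E_{o\sim\bar{\mathbf P}}\Big|\frac1T\sum_\theta\Lambda_\theta(o)-1\Big|.$$
For fixed $o$, the variables $\Lambda_\theta(o)$ are independent and identically distributed over the draw of the codebook, with mean 1. Split each one according to whether it exceeds $K=e^{13mI/16}$. The average of the parts not exceeding $K$ has variance at most $K/T$. The average of the other parts has mean absolute deviation at most $2\,\mathbb E[\Lambda_1\mathbf 1\{\Lambda_1>K\}]$. After a change of measure, the expected distance is therefore at most
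$$\tfrac12\sqrt{K/T}+\mathbb P\big(\log\Lambda_1(o)>13mI/16\big),$$
where in the last term $o$ is drawn using the first codeword. The first term is $o(1)$. In the second, $\log\Lambda_1$ is a sum of $O(m)$ independent bounded terms, with mean
$$(n+1)I+\tilde nI_{\rm unl}\le\tfrac34mI+I.$$
Chebyshev's inequality now proves (8).

For large $m$, fix a codebook for which $\mathrm{TV}(\mathbf P,\bar{\mathbf P})$ and the fraction of bad indices sum to less than $\vartheta$. Let $\mathcal P$ consist of the $P_\theta$ with $\theta$ not bad. This problem is easy with the stated parameters.

Under $\bar{\mathbf P}$ the test example is independent of the training data, so every rule has expected robust loss at least $\mathrm{opt}(\bar Q)$ on it. The rule's expected robust error on $P_\theta$, averaged over all $\theta$, is thus at least $\mathrm{opt}(\bar Q)-\mathrm{TV}(\mathbf P,\bar{\mathbf P})$. Errors are at most 1, so on some index that is not bad the error exceeds $\mathrm{opt}(\bar Q)-\vartheta$.

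Finally, if the $Q_\omega$ share a marginal, then so do the $P_\theta$. A rule can then simulate any number of unlabeled examples by itself. ∎

**The construction.** Take parameters $\mu\in(0,1)$ and $\delta,q\in[0,1]$. The state is a pair $\omega=(\xi,\iota)$ of independent variables. Here $\xi$ is uniform on $\{1,2\}$, while $\iota$ equals 1 with probability $1-q$ and is otherwise uniform on $\{2,\dots,k\}$. Write $z_1=-1$ and $z_2=1$. The distribution $Q_\omega$ is as follows.

| Probability | Input | Label |
|---|---|---|
| $\mu(1+\delta)/2$ | $z_\xi$ | $\xi$ |
| $\mu(1-\delta)/2$ | $z_{3-\xi}$ | uniform on $\{1,2\}$ |
| $1-\mu$ | $4$ | uniform on the set $\{1,\iota\}$ |

The classifier $z_1\mapsto1$, $z_2\mapsto2$, $4\mapsto1$ is Bayes-optimal in every state. Put $\nu=(1-\mu)q/2$. Then
$$\mathbb E\,\mathrm{opt}(Q_\omega)\le\frac{\mu(1-\delta)}4+\nu,\qquad\mathrm{opt}(\bar Q)\ge\frac\mu2+\nu.\tag{9}$$
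For the first bound, predict $\xi$ on $[-2,2]$ and 1 on $[3,5]$. For the second, note that $h$ can be robustly correct at $z_1$ or $z_2$ only if the label equals $h(0)$. Under $\bar Q$, the labels 1 and 2 each have mass $\mu/2$ on this pair. At the point 4, the most likely label has conditional probability $1-q/2$.

We next bound the two informations. Let $H$ denote binary entropy. The event $v=4$ is independent of $\omega$, so
$$I_{\rm unl}=\mu\Big(\log2-H\big(\tfrac{1+\delta}2\big)\Big)\le\mu\delta^2.\tag{10}$$
Given $v\ne4$, the label is $\xi$ passed through a symmetric channel with error probability $(1-\delta)/4$. It carries at least $\log2-H(\frac14)\ge\frac18$ nats about $\xi$. Given $v=4$, the label has entropy at least $\frac q2\log\frac{2(k-1)}q$, and its conditional entropy given $\iota$ is $q\log2$. Hence
$$I_{\rm lab}\ge\frac\mu8+\nu\log\frac{k-1}{2q},\tag{11}$$
where the last term is 0 if $q=0$.

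*Proof of Theorem 3.* Let $\bar\gamma=\min\{\gamma,1\}$, and choose
$$\mu=2(2+\gamma)\varepsilon\le\frac12,\qquad\delta=\frac{\gamma+\bar\gamma}{2+\gamma}\le\bar\gamma,\qquad\nu=\frac{\bar\gamma\varepsilon}4,\qquad q=\frac{2\nu}{1-\mu}\le\varepsilon.$$
By (9), $\mathbb E\,\mathrm{opt}(Q_\omega)\le\varepsilon-\nu$ and $\mathrm{opt}(\bar Q)\ge(2+\gamma)\varepsilon+\nu$.

Since $\varepsilon<\frac18$, we have $\frac{k-1}{2q}\ge\frac k{4\varepsilon}\ge\sqrt{k/\varepsilon}$. Using (10), (11) and $(2+\gamma)\bar\gamma\le3\gamma$,
$$\frac{I_{\rm lab}}{I_{\rm unl}}\ge\frac1{8\bar\gamma^2}+\frac{\log(k/\varepsilon)}{16(2+\gamma)\bar\gamma}\ge\frac1{48}\left(\frac1{\gamma^2}+\frac{\log(k/\varepsilon)}\gamma\right).$$
The theorem follows from Lemma 4 with $\vartheta=\nu$ and $c_0=\frac1{200}\big(\gamma^{-2}+\gamma^{-1}\log(k/\varepsilon)\big)$. ∎

*Proof of Theorem 4.* Take $\delta=q=0$ and $\mu=(4-\gamma)\varepsilon$. All $Q_\omega$ then have the same marginal, and $I_{\rm lab}>0$. By (9), $\mathbb E\,\mathrm{opt}(Q_\omega)\le(1-\frac\gamma4)\varepsilon$ and $\mathrm{opt}(\bar Q)\ge(2-\frac\gamma2)\varepsilon$. Apply Lemma 4 with $\vartheta=\gamma\varepsilon/4$. ∎

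### A.5 Performance with soft pseudo-labels

*Proof of Proposition 1.* Run $\mathsf B$, with one random seed, on all $k^m$ labelings of $m$ fresh unlabeled points. The candidate given by the true labeling has expected loss at most $r$.

Define $\hat\ell(h,x)=\sum_y\hat p(y\mid x)\ell(h,x,y)$, and output the candidate with the least average of $\hat\ell$ on $N$ further unlabeled points. For every $h$, the mean of $\hat\ell(h,x)$ differs from the true expected loss of $h$ by at most $\mathbb E_x\mathrm{TV}(\hat p(\cdot\mid x),P(\cdot\mid x))$. By Hoeffding's lemma, the largest deviation between an empirical and a true mean of $\hat\ell$, over all candidates, has expectation at most $\sqrt{\log(2k^m)/(2N)}$. The output therefore has expected loss at most
$$r+2\alpha+2\sqrt{\log(2k^m)/(2N)}.$$
Take $N=\lceil2\log(2k^m)/\delta^2\rceil$. ∎

### A.6 The computational barrier

We use the Goldreich–Levin theorem [14] in the following form. Suppose that a polynomial-time algorithm, given side information about $t$ and an independent uniform $a$, predicts $\langle a,t\rangle$ with non-negligible advantage over $\frac12$. Then a polynomial-time algorithm recovers $t$ from the side information with non-negligible probability.

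*Proof of Theorem 5.* Identify the labels with $\mathbb F_2=\{0,1\}$. For $\theta\in\mathbb F_2^d$, define $P_\theta$ by drawing $u$ uniformly from $\{0,1\}^d$ and $e\sim\mathrm{Bernoulli}(\alpha)$, and setting
$$y=\langle\theta,u\rangle,\qquad x=(3u,\ y\oplus e)\in\mathbb R^{d+1}.$$
Thresholding the last coordinate has standard error $\alpha$, which proves property 1.

The vectors $u$ in $2d$ labeled examples span $\mathbb F_2^d$ except with probability at most $2^d\cdot2^{-2d}$. When they span, Gaussian elimination finds $\theta$. Thresholding the first $d$ coordinates at $\frac32$ recovers $u$ from any perturbed input, so the resulting classifier has robust error 0. This proves property 2.

For property 3, suppose that a rule's expected robust error, averaged over uniform $\theta$, is below $\frac12$ by a non-negligible amount. The adversary can always set the last coordinate to 0. So the output $h$ satisfies $h(3u,0)=\langle\theta,u\rangle$ with non-negligible advantage. We use the rule to attack LPN with a secret $t\in\mathbb F_2^{d/2}$.

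Draw uniform $u_1,\dots,u_{d/2}\in\mathbb F_2^d$. Compute a matrix $W\in\mathbb F_2^{d\times d/2}$ of full column rank with $W^\top u_i=0$ for all $i$. Draw a uniform $\theta_0$, and implicitly define $\theta=\theta_0+Wt$. Then $\theta$ is uniform and independent of the $u_i$. The labels $\langle\theta,u_i\rangle=\langle\theta_0,u_i\rangle$ are known, so we can generate the labeled examples.

Given an LPN sample $(a,\langle a,t\rangle\oplus e)$, draw $u$ uniformly subject to $W^\top u=a$. Since $W^\top$ is surjective, $u$ is uniform. Moreover,
$$\langle\theta_0,u\rangle\oplus\big(\langle a,t\rangle\oplus e\big)=\langle\theta,u\rangle\oplus e,$$
so we obtain an unlabeled example from $P_\theta$.

Run the rule on these data to obtain $h$. For a fresh uniform $a$, draw $u$ in the same way and output $h(3u,0)\oplus\langle\theta_0,u\rangle$. This predicts $\langle a,t\rangle$ with non-negligible advantage. By the Goldreich–Levin theorem, this contradicts the LPN assumption. ∎
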